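\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LPN}{\mathrm{LPN}}
\DeclareMathOperator*{\ex}{\mathbb{E}}
\DeclareMathOperator*{\pr}{\mathbb{P}}
\DeclareMathOperator{\trc}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\codim}{codim}

\title{On the LPN-Hardness of PAC-learning Stabilizer States\\
from Noiseless Single-Shot Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rocchetto showed that stabilizer states can be PAC-learned efficiently from exact Pauli expectation values. Gollakota and Liang showed that learning them from noisy outcomes is as hard as Learning Parity with Noise (LPN). We prove that the randomness of the outcomes already makes the problem hard, with no noise at all. If LPN is hard at every constant noise rate, then no $\poly(n,1/\epsilon)$-time algorithm learns $n$-qubit stabilizer states to squared loss $\epsilon$ from single outcomes of uniformly random parity measurements. If LPN in dimension $d$ is hard at rate $d^{-\alpha}$ for every $\alpha<1$, we obtain the exact sample exponent of polynomial-time learning under this distribution for each fixed $\epsilon<1/2$. It is $\lceil\log_2(1/\epsilon)\rceil$ with one shot per measurement, is one less from two shots up to $(1-\Omega(1))\log_2 n$ shots, and is $1$ at $\log_2 n+O(1)$ shots. Finally, if LPN is subexponentially hard at some inverse-polynomial rate, we construct a distribution on parity measurements, known to the learner, under which no quasi-polynomial-time single-shot learner achieves any constant loss below the trivial value $1$.
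\end{abstract}

\section{Introduction}
Much of what we want from a description of an unknown quantum state $\rho$ is the ability to predict measurements on it. Full tomography provides this at exponential cost. The PAC framework of Aaronson \cite{aaronson} asks only for predictions that are accurate on average over a distribution $D$ of two-outcome measurements. At constant accuracy, $O(n)$ training examples then suffice for any $n$-qubit state. The remaining difficulty is computational.

Specifically, the learner sees observables $P\sim D$, each with the $\pm1$ outcome of measuring it once on a fresh copy of $\rho$. It must find a hypothesis $h$ whose squared loss satisfies
\[ \ex_{P\sim D}\big[(h(P)-\trc(P\rho))^2\big]\le\epsilon . \]

The best-known positive result in this area is Rocchetto's polynomial-time algorithm for stabilizer states under Pauli measurements \cite{rocchetto}. Gollakota and Liang \cite{gl} asked whether it can be made to tolerate noise. They considered the uniform distribution on \emph{parity measurements}, the observables in $\{I,Z\}^{\otimes n}$, and proved that learning with classification noise at rate $\eta$ is as hard as LPN at rate $\eta$. Together, these results suggest that stabilizer states behave like parities, which are easy to learn until noise is added.

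There is, however, a case between the two results. Rocchetto's algorithm takes the exact value $\trc(P\rho)\in\{-1,0,1\}$ as its label. It discards the examples labeled $0$ and applies Gaussian elimination to the rest. In an actual measurement record, an example with $\trc(P\rho)=0$ carries a fair coin toss, and nothing marks it as one to discard. The reduction of \cite{gl} does not address this case either, since its target states have deterministic outcomes and are easy to learn at $\eta=0$.

We show that this case is hard. Under the same distribution and in the same learning model as \cite{gl}, the noise rate can be lowered to zero. All our lower bounds allow arbitrary efficiently evaluable hypotheses.

\begin{theorem}\label{thm:intro1}
Assume that LPN has no polynomial-time algorithm at any constant noise rate. Then no $\poly(n,1/\epsilon)$-time algorithm learns $n$-qubit stabilizer states to loss $\epsilon$ from noiseless single outcomes of uniformly random parity measurements.
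\end{theorem}

One can interpolate between single outcomes and exact expectations by repeating each measurement for $t$ \emph{shots}. Under a stronger form of the assumption, we determine how many examples an efficient learner needs.

\begin{theorem}\label{thm:intro2}
Fix $\epsilon\in(0,1/2)$ and $\gamma\in(0,1)$. Consider learning stabilizer states to loss $\epsilon$ from uniformly random parity measurements with $t$ noiseless shots each, and let
\[
\omega=\begin{cases}
\lceil\log_2(1/\epsilon)\rceil & \text{if } t=1,\\
\lceil\log_2(1/\epsilon)\rceil-1 & \text{if } 2\le t\le(1-\gamma)\log_2 n,\\
1 & \text{if } t\ge\log_2(n/\epsilon)+9.
\end{cases}
\]
There is a polynomial-time learner using $O(n^\omega)$ examples. If LPN in dimension $d$ has no polynomial-time algorithm at rate $d^{-\alpha}$ for any $\alpha\in(0,1)$, then no polynomial-time learner uses $O(n^{\omega'})$ examples with $\omega'<\omega$.
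\end{theorem}

For instance, at $\epsilon=0.01$ the exponent is $7$ with one shot and $6$ with two. It is still $6$ with $0.99\log_2 n$ shots, and it is $1$ with $1.01\log_2 n$ shots.

By Theorem~\ref{thm:intro2}, superpolynomial hardness under the uniform distribution requires $\epsilon\to0$. Our third result removes this restriction by changing the distribution. For comparison, the maximally mixed state always has loss at most $1$.

\begin{theorem}\label{thm:intro3}
Assume that for some $\alpha,\delta\in(0,1)$, LPN in dimension $d$ at rate $d^{-\alpha}$ cannot be solved in time $2^{d^\delta}$. Then there are a constant $c_0>0$ and an explicit, efficiently samplable sequence of distributions on parity measurements with the following property. No learner running in time $2^{2^{c_0\sqrt{\log n}}}$ learns stabilizer states from noiseless single outcomes to loss $1-2^{-c_0\sqrt{\log n}}$, even if it knows the distribution.
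\end{theorem}

(The lower bounds are proved as Corollaries~\ref{cor:standard}, \ref{cor:exponent} and \ref{cor:weak}, and the upper bounds as Propositions~\ref{prop:few} and \ref{prop:many}.)

The hard states are simple: each is a tensor product of GHZ states and a computational basis state. In Theorem~\ref{thm:intro3}, all but an $o(1)$ fraction of the measurements have a deterministic outcome on them. Under these assumptions, then, the efficiency of PAC-learning stabilizer states depends on being able to repeat measurements.

The obstacle to proving such results is that a noiseless learner is promised that deterministic outcomes are \emph{never} wrong, while every LPN label may be wrong. We combine several LPN samples into one example, in such a way that a small number of errors yields another legal example. The promise then fails only when many errors coincide. The main work is to do this while also giving every legal example exactly its correct probability.

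The paper is organized as follows.
\begin{itemize}
\item Section~\ref{sec:prelim} defines the learning model and the LPN assumptions.
\item Section~\ref{sec:states} introduces the hard states and reduces their simulation to generating LPN samples with a prescribed joint error distribution.
\item Section~\ref{sec:uniform} proves the lower bounds for uniform parity measurements.
\item Section~\ref{sec:weak} proves the lower bound for loss close to $1$, using a chain of low-density parity checks.
\item Section~\ref{sec:upper} gives the matching learners for Theorem~\ref{thm:intro2}.
\end{itemize}

\subsection{Related work}
The closest works are \cite{rocchetto} and \cite{gl}. The latter also proves statistical query lower bounds, and Chen, Gong, Haferkamp and Quek \cite{cghq} prove low-degree lower bounds for stabilizer states. Neither kind of bound covers Gaussian elimination. The Learning Stabilizers with Noise problem of Poremba, Quek and Shor \cite{pqs} concerns noisy states. We know of no earlier hardness result against general algorithms for PAC-learning noiseless stabilizer states under Pauli measurements.

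A learner that may choose its measurements and read many-bit outcomes can identify a stabilizer state efficiently, whether from pairs of copies \cite{montanaro} or from single copies \cite{gikl,begms}. Our results do not apply to such learners. The tradeoff between examples and shots was studied by Gan, Huang, Gil-Fuster and Rebentrost \cite{ghgr}, in a kernel setting where extra shots improve the guarantees only by a constant factor.

Our reductions pass through LPN with dependent errors. This problem was introduced by Arora and Ge \cite{ag}, and our few-shot learners are applications of their linearization method. Bartusek, Lepoint, Ma and Zhandry \cite{blmz} proved hardness for a structured error distribution on pairs of samples when the number of samples is limited. Golowich, Moitra and Rohatgi \cite{gmr} proved hardness for small batches with Santha--Vazirani errors, and Li, Mao and Zhou \cite{lmz} treat wider classes of error distributions. Two devices that we use appear in \cite{gmr}: reshaping errors by linearly combining samples (see also \cite{acps}), and finding the mixing weights by a perturbation argument. The error distributions we need are far from Santha--Vazirani sources, since they forbid some patterns entirely.

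Section~\ref{sec:weak} also uses the tribes function of Ben-Or and Linial \cite{bl} and Gallager's low-density codes \cite{gallager}. Its overall strategy, in which the number of examples that can be simulated grows faster than the size of each example, is familiar from work such as that of Daniely and Vardi \cite{dv}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation and terminology.}
We write $|e|$ for Hamming weight and $\one$ for the all-ones vector. The parity measurement indexed by $x\in\F^n$ is $Z^x=Z^{x_1}\otimes\dots\otimes Z^{x_n}$. We record its outcome $(-1)^y$ as the bit $y$, and put $f_\rho(x)=\trc(Z^x\rho)$. Inner products and norms with subscript $D$ are those of $L^2(D)$.

If $\rho$ is a stabilizer state, then $f_\rho(x)=\pm1$ when $\pm Z^x$ stabilizes $\rho$, and $f_\rho(x)=0$ otherwise \cite[Lemma~1]{rocchetto}. Since the stabilizers form a group, there are a subspace $V\subseteq\F^n$ and a vector $u$ with
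\begin{equation}\label{eq:form}
f_\rho(x)=(-1)^{u\cdot x}\,1_V(x).
\end{equation}
Conversely, every such function arises from a stabilizer state, namely the uniform superposition over $u+V^\perp$.

\subsection{Learning model}
\begin{definition}[PAC-learning with $t$ shots]
Let $D$ be a distribution on $\F^n$, known to the learner. A \emph{$t$-shot example} for $\rho$ is a tuple $(x,y_1,\dots,y_t)$, where $x\sim D$ and the $y_i$ are outcomes of measuring $Z^x$ on independent copies of $\rho$. A learner achieves loss $\epsilon$ with $m$ examples in time $T$ if, for every stabilizer state $\rho$, given $m$ independent examples, it runs in time $T$ and with probability at least $2/3$ outputs a function $h:\F^n\to[-1,1]$, evaluable in time $T$, with $\|h-f_\rho\|_D^2\le\epsilon$.
\end{definition}

For $t=1$ this is the model of \cite[Definition~2.1]{gl}, except that $h$ need not come from a state. Our algorithms do output stabilizer states. We adopt the conventions that $T\ge\max(m,n,t)$ and that $t$ is efficiently computable from $n$. An example is \emph{unanimous} if $y_1=\dots=y_t$.

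\subsection{Learning Parity with Noise}
In $\LPN(d,\eta)$ there is a secret $s\in\F^d$, and an algorithm may request independent samples $(a,a\cdot s+e)$, where $a$ is uniform in $\F^d$ and $e\sim\mathrm{Ber}(\eta)$. It solves the problem if it outputs $s$ with probability at least $1/2$, for every $s$. We use three forms of the assumption that this is hard.
\begin{itemize}
\item \emph{Standard LPN}: there is no polynomial-time algorithm for any constant $\eta\in(0,1/2)$.
\item \emph{$\alpha$-LPN}, for $\alpha\in(0,1)$: there is no polynomial-time algorithm for $\eta=d^{-\alpha}$.
\item \emph{$(\alpha,\delta)$-LPN}: there is no algorithm running in time $2^{d^\delta}$ for $\eta=d^{-\alpha}$.
\end{itemize}
The best known algorithms take time $2^{O(d/\log d)}$ at constant rate \cite{bkw} and $2^{O(d^{1-\alpha})}$ at rate $d^{-\alpha}$. The rate $d^{-1/2}$ underlies Alekhnovich's cryptosystem \cite{alekhnovich}, and rates as low as $\log^2 d/d$ are used in cryptography \cite{blsv}.

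Noise rates are rationals of $O(\log d)$ bits, and $d^{-\alpha}$ is rounded down to a power of two. We treat coins of rational bias as exact, since they can be simulated with exponentially small error.

\begin{definition}[Batches]
For a distribution $\nu$ on $\F^k$, a \emph{$\nu$-batch} with secret $s$ is a pair $(A,As+\xi)$, where $A$ is uniform in $\F^{k\times d}$ and $\xi\sim\nu$ is independent of $A$.
\end{definition}

\begin{lemma}\label{lem:mix}
Let $(A,b)=(A,As+e)$ consist of $k$ LPN samples. Independently of them, let $(c,M)$ be any random pair with $c\in\F^k$ and $M\in\F^{k\times k}$ invertible. Then $(MA,Mb+c)$ is a $\nu$-batch with secret $s$, where $\nu$ is the law of $c+Me$.
\end{lemma}
\begin{proof}
We have $Mb+c=(MA)s+(c+Me)$, and $MA$ is uniform conditioned on any value of $(c,M,e)$.
\end{proof}

For $g:\F^d\to[-1,1]$, let $\widehat g(s)=\ex_a[g(a)(-1)^{a\cdot s}]$. We will recover secrets with the following result.

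\begin{theorem}[\cite{goldreichlevin,km}]\label{thm:gl}
Given query access to $g:\F^d\to[-1,1]$ and a threshold $\theta>0$, one can compute in time $\poly(d,1/\theta)$ a list that, with probability at least $0.99$, contains every $s$ with $|\widehat g(s)|\ge\theta$.
\end{theorem}

\section{A family of hard states}\label{sec:states}
Fix positive integers $d,j,K$, and let $n=d+K(d+1)^j$.

\begin{definition}[The distribution $D_{d,j,K}$]
Draw $a\in\F^d$ and $v_{\ell,i}\in\F^{d+1}$, for $\ell\in[K]$ and $i\in[j]$, uniformly and independently. Output
\[ x(a,v)=(a,x_1,\dots,x_K)\in\F^n,\qquad x_\ell=v_{\ell,1}\otimes\dots\otimes v_{\ell,j}. \]
\end{definition}
For $j=1$ this is the uniform distribution on $\F^n$.

Given $s\in\F^d$, let $\tilde s=(s,1)$. Its tensor power $\tilde s^{\otimes j}$ is a nonzero string of $(d+1)^j$ bits. Define
\[
\ket{\psi_s}=\ket{s}\otimes\left(\frac{\ket{0\cdots0}+\ket{\tilde s^{\otimes j}}}{\sqrt2}\right)^{\otimes K}.
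\]
Each of the last $K$ factors is a GHZ state on the support of $\tilde s^{\otimes j}$, with its other qubits in $\ket0$. Hence $\ket{\psi_s}$ is a stabilizer state. We write $f_s(x)=\bra{\psi_s}Z^x\ket{\psi_s}$.

The $\ell$th factor contributes $1$ to $f_s(x)$ if $x_\ell\cdot\tilde s^{\otimes j}=\prod_i(v_{\ell,i}\cdot\tilde s)$ is zero, and contributes $0$ otherwise. Put $z_{\ell,i}=1+v_{\ell,i}\cdot\tilde s$, view $z$ as $K$ \emph{blocks} $z_\ell\in\F^j$, and let
\[ B=\{z\in(\F^j)^K : z_\ell=0\text{ for some }\ell\}. \]
Then
\begin{equation}\label{eq:fs}
f_s(x(a,v))=(-1)^{a\cdot s}\,1[z\notin B],\qquad p:=\|f_s\|_{D_{d,j,K}}^2=(1-2^{-j})^K.
\end{equation}

We next describe examples for $\ket{\psi_s}$ in terms of batches. Let $k=jK+1$, and write points of $\F^k$ as $(z,\beta)$ with $\beta$ a bit. Define
\[ \Omega_0=B\times\F,\qquad \Omega_1=\Omega_0\cup\{(z,0):z\notin B\}. \]
Let $\nu_0$ be uniform on $\Omega_0$. Let $\nu_1$ be the distribution on $\Omega_1$ that gives relative weight $2^{-t}$ to each point of $\Omega_0$ and relative weight $1$ to each other point.

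\begin{lemma}\label{lem:example}
Without knowing $s$, one can generate a $t$-shot example for $\ket{\psi_s}$ under $D_{d,j,K}$ in time $\poly(n,t)$, by requesting either one $\nu_0$-batch or one $\nu_1$-batch with secret $s$. If $t=1$, only $\nu_1$-batches are requested.
\end{lemma}
\begin{proof}
Identify a triple $(v,a,y_1)$ with a pair $(A,b)\in\F^{k\times d}\times\F^k$ as follows. The row indexed by $(\ell,i)$ is determined by $v_{\ell,i}=(A_{\ell,i},\,b_{\ell,i}+1)$, and the last row is $(a,y_1)$. This bijection does not depend on $s$. Writing $\beta_i=y_i+a\cdot s$, it gives $b=As+(z,\beta_1)$.

In a true example, $A$ and $z$ are uniform and independent. Given them, \eqref{eq:fs} shows that $\beta_1,\dots,\beta_t$ are all zero if $z\notin B$, and are independent fair bits if $z\in B$. In particular, $(z,\beta_1,\dots,\beta_t)$ is independent of $A$.

It follows that the example is unanimous with probability $p+(1-p)2^{1-t}$, and that conditioned on this event $(A,b)$ is a $\nu_1$-batch. Conditioned on the complement, $(A,b)$ is a $\nu_0$-batch, and $(y_2+y_1,\dots,y_t+y_1)$ is an independent uniform nonzero vector. To generate an example, choose between the two cases with these probabilities, request the corresponding batch, and fill in $y_2,\dots,y_t$ accordingly.
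\end{proof}

\begin{proposition}\label{prop:reduction}
Let $\eta\le1/4$. Suppose that, using samples of $\LPN(d,\eta)$, one can generate in time $S$ a $\nu_1$-batch with the same secret, and also a $\nu_0$-batch if $t\ge2$, each up to total variation distance $\tau$. Then a $t$-shot learner under $D_{d,j,K}$ that achieves loss $\epsilon<p$ with $m\le1/(10\tau)$ examples in time $T$ yields an algorithm for $\LPN(d,\eta)$ running in time $\poly(T,S,1/(p-\epsilon))$.
\end{proposition}
\begin{proof}
Generate $m$ examples by Lemma~\ref{lem:example}, using fresh LPN samples for each, and run the learner. Its input is within distance $1/10$ of a true training set. So with probability at least $2/3-1/10$ it returns $h$ with $\|h-f_s\|_D^2\le\epsilon$. Assume that it does.

Let $\Delta=p-\epsilon$ and $h_v(a)=h(x(a,v))$. Expanding the square and using \eqref{eq:fs},
\[ \Delta/2\le\langle h,f_s\rangle_D=\ex_v\big[1[z\notin B]\,\widehat{h_v}(s)\big]. \]
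Since $|\widehat{h_v}(s)|\le1$, a uniform $v$ satisfies $|\widehat{h_v}(s)|\ge\Delta/4$ with probability at least $\Delta/4$. Draw $O(1/\Delta)$ values of $v$ and apply Theorem~\ref{thm:gl} to each $h_v$. With probability at least $0.98$, one of the lists contains $s$.

Finally, the secret disagrees with a fresh LPN sample with probability at most $1/4$, and any other candidate disagrees with probability $1/2$. A number of samples logarithmic in the number of candidates therefore identifies $s$ with probability at least $0.99$. The overall success probability exceeds $1/2$.
\end{proof}

The reduction passes only classical data to the learner. A quantum learner would therefore give a quantum algorithm for LPN.

\section{Lower bounds under uniform parity measurements}\label{sec:uniform}
In this section $j=1$ and $K=r$. Thus $D_{d,1,r}$ is uniform, $p=2^{-r}$, $k=r+1$, and
\[ B=\F^r\setminus\{\one\},\qquad \Omega_1=\F^{r+1}\setminus\{\one\}. \]
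Each of these sets omits a single point. We arrange for that point to occur only when \emph{every} LPN sample used for the batch is wrong.

\begin{theorem}\label{thm:uniform}
Let $d,r,t\ge1$, $n=d+r(d+1)$ and $\epsilon<2^{-r}$. Let $\eta\le1/4$ satisfy
\begin{equation}\label{eq:cond}
(1-\eta)^{r+1}\,(1+2^{r-t})\ge1 .
\end{equation}
Put $\omega=r+1$ if $t=1$, and $\omega=r$ otherwise. A $t$-shot learner under uniform parity measurements that achieves loss $\epsilon$ with $m\le\eta^{-\omega}/10$ examples in time $T$ yields an algorithm for $\LPN(d,\eta)$ running in time $\poly(T,1/(2^{-r}-\epsilon))$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:reduction}, it suffices to generate $\nu_0$-batches to within $\eta^r$ and $\nu_1$-batches to within $\eta^{r+1}$, in polynomial time.

For $\nu_0$, apply Lemma~\ref{lem:mix} to $r$ samples, with $M$ a uniform invertible matrix and $c=\one+M\one$. The new error vector is $\one+M(e+\one)$, which is uniform on $\F^r\setminus\{\one\}$ for every $e\ne\one$. Append one uniformly random row with a uniformly random label. Conditioned on $e\neq\one$, which fails with probability $\eta^r$, the result is a $\nu_0$-batch.

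For $\nu_1$, let $c^*=(1,\dots,1,0)$ be the only point of $\Omega_1\setminus\Omega_0$. The distribution $\nu_1$ is constant on the $2^k-2$ points of $\Omega_0$, and $\nu_1(c^*)=2^t/(2^t+2^k-2)$. Since $2^k-2\ge2^r$, condition \eqref{eq:cond} gives
\begin{equation}\label{eq:between}
\frac1{2^k-1}\le\nu_1(c^*)\le\frac1{1+2^{r-t}}\le\frac{(1-\eta)^k}{1-\eta^k}.
\end{equation}
Consider two ways of applying Lemma~\ref{lem:mix} to $k$ samples. In both, we condition on $e\ne\one$.
\begin{enumerate}
\item Take $M$ to be a uniform invertible matrix and $c=\one+M\one$. As above, $c+Me$ is uniform on $\Omega_1$.
\item Take $c=c^*$, and take $M$ uniform among invertible matrices with $M\one=c^*+\one$. If $e=0$, then $c+Me=c^*$. Otherwise $e$ and $\one$ are linearly independent, so $Me$ is uniform outside $\{0,c^*+\one\}$, and $c+Me$ is uniform on $\Omega_0$.
\end{enumerate}
Both conditional laws are supported on $\Omega_1$ and constant on $\Omega_0$. Their masses at $c^*$ are the two ends of \eqref{eq:between}. Hence a mixture of the two procedures, with an explicitly computable weight, has conditional law exactly $\nu_1$. The excluded event $e=\one$ has probability $\eta^{r+1}$.
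\end{proof}

\begin{corollary}\label{cor:standard}
Under standard LPN, no single-shot learner for stabilizer states under uniform parity measurements runs in time $\poly(n,1/\epsilon)$. More precisely, a learner running in time $(n/\epsilon)^q$, for an integer $q\ge1$, yields a polynomial-time algorithm for LPN at rate $2^{-3q-1}$.
\end{corollary}
\begin{proof}
For $t=1$, condition \eqref{eq:cond} holds for all $\eta\le1/4$. Indeed, $(3/4)^{r+1}(1+2^{r-1})$ equals $9/8$ for $r=1$ and $81/64$ for $r=2$, and it is at least $(3/2)^{r+1}/4>1$ for $r\ge3$.

Take $r=\lceil\log_2 d\rceil$, $\epsilon=2^{-r-1}$ and $\eta=2^{-3q-1}$. For large $d$ we have $n\le d^2\le4^r$, so $m\le T\le2^{q(3r+1)}\le\eta^{-(r+1)}/10$. Both $T$ and $1/(2^{-r}-\epsilon)$ are polynomial in $d$, and Theorem~\ref{thm:uniform} applies.
\end{proof}

\begin{corollary}\label{cor:exponent}
Assume $\alpha$-LPN for every $\alpha\in(0,1)$. With $\epsilon,\gamma,t,\omega$ as in Theorem~\ref{thm:intro2}, no polynomial-time learner achieves loss $\epsilon$ with $O(n^{\omega'})$ examples for any constant $\omega'<\omega$.
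\end{corollary}
\begin{proof}
In the first two regimes, take $r=\lceil\log_2(1/\epsilon)\rceil-1$. Then $r\ge1$, $\epsilon<2^{-r}$ and $n=\Theta(d)$. Choose $\alpha<1$ larger than both $1-\gamma$ and $\omega'/\omega$, and let $\eta=d^{-\alpha}$. Since $2^t=O(d^{1-\gamma})$, for large $d$ we have $(r+1)\eta\le1/(1+2^{t-r})$. Hence
\[ (1-\eta)^{r+1}\ge1-\frac1{1+2^{t-r}}=\frac1{1+2^{r-t}}, \]
which is \eqref{eq:cond}. Also $m=O(d^{\omega'})\le\eta^{-\omega}/10$ for large $d$. Theorem~\ref{thm:uniform} now contradicts $\alpha$-LPN.

The third regime needs no assumption. Let the target be a uniformly random basis state $\ket u$, and fix the measurements and the learner's coins. The learner then has at most $2^m$ possible inputs. A hypothesis with loss below $1/2$ has $\widehat h(u)\ge1/4$, so by Parseval's identity it serves at most $16$ targets. Success with probability $2/3$ therefore requires $16\cdot2^m\ge\frac23\,2^n$.
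\end{proof}

\section{Lower bounds for loss close to one}\label{sec:weak}
The states of the previous section have $\|f_s\|_D^2=2^{-r}$, so the zero hypothesis already has small loss on them. We now use wider blocks to make the norm close to $1$. Throughout this section, $R\ge2^{16}$ is a power of two, and
\[ j=4\log_2R,\qquad K=R^3,\qquad D^*_{d,R}=D_{d,j,K}. \]
Then $p=(1-R^{-4})^{R^3}\ge1-1/R$ and $k=jK+1\le R^4$.

Now almost half of $\F^k$ lies outside $\Omega_1$, and almost all of it lies outside $\Omega_0$. We will nevertheless construct batches that stay in these sets unless at least $R$ LPN errors occur. This is useful because the number of qubits is only $d^{O(\log R)}$.

\subsection{Generating a prescribed error distribution}
\begin{definition}[Mixers]
An \emph{$(R,C)$-mixer} for a set $\Omega\subseteq\F^k$, where $C\ge1$, assigns to each $c\in\Omega$ a distribution on invertible $k\times k$ matrices $M$. Writing $Q_e(c,c')=\pr_M[c+Me=c']$, we require the following for every $e$ with $|e|<R$:
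\begin{enumerate}
\item[(i)] $\sum_{c'\in\Omega}Q_e(c,c')=1$ for every $c\in\Omega$;
\item[(ii)] $\sum_{c\in\Omega}Q_e(c,c')\le C^{|e|}$ for every $c'\in\Omega$.
\end{enumerate}
\end{definition}

Condition (i) says that a few errors never lead out of $\Omega$. Condition (ii) says that they do not move too much probability onto any one point. This lets us cancel their effect in advance.

\begin{lemma}\label{lem:deconv}
Fix an $(R,C)$-mixer for $\Omega$. Let $\nu$ be a distribution on $\Omega$ with $\max_\Omega\nu\le\lambda\min_\Omega\nu$, and let $\eta\le1/(6k\lambda C)$. There is a distribution $\mu$ on $\Omega$ with the following property. Draw $c\sim\mu$, draw $M$ from the mixer, and independently draw $e\sim\mathrm{Ber}(\eta)^k$. Then, conditioned on $|e|<R$, the law of $c+Me$ is exactly $\nu$.
\end{lemma}
\begin{proof}
Regard each $Q_e$ as a matrix indexed by $\Omega$, and distributions as row vectors. Put $\theta=\eta/(1-\eta)\le2\eta$ and
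\[ H=\sum_{0<|e|<R}\theta^{|e|}Q_e,\qquad \Lambda=\sum_{|e|<R}\theta^{|e|}. \]
Since $Q_0=I$, the conditional transition matrix from $c$ to $c+Me$ is $(I+H)/\Lambda$. It is stochastic by (i). By (ii), each column sum of $H$ is at most
\[ (1+\theta C)^k-1\le\exp\Big(\frac1{3\lambda}\Big)-1\le\frac1{2\lambda}. \]
Thus $\|\phi H\|_\infty\le\|\phi\|_\infty/(2\lambda)$ for every row vector $\phi$, and we may define
\[ \mu=\Lambda\,\nu(I+H)^{-1}=\Lambda\sum_{i\ge0}\nu(-H)^i. \]
Every entry of $\mu/\Lambda$ is at least
\[ \min\nu-\max\nu\sum_{i\ge1}(2\lambda)^{-i}\ge\min\nu-\frac{\max\nu}{\lambda}\ge0. \]
Finally, $\mu(I+H)/\Lambda=\nu$. A stochastic matrix preserves the sum of entries, so $\mu$ sums to $1$.
\end{proof}

\subsection{A mixer from low-density parity checks}
A point belongs to $\Omega_0$ because one of its blocks is zero, and a single error can destroy that block. Our matrices make such an error create a zero block somewhere else. If a further error destroys that one, it creates another, and so on. To satisfy (ii), each error must affect only a few blocks, so we use sparse checks. Let $L=R^2$.

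\begin{lemma}[cf.\ \cite{gallager}]\label{lem:ldpc}
There is a matrix $\Phi\in\F^{L\times(jL+1)}$ whose columns have weight at most $6$, such that $\Phi e\ne0$ whenever $0<|e|<R$.
\end{lemma}
\begin{proof}
Let each column be the sum of six uniformly random standard basis vectors, all chosen independently. If $w<R$ given columns sum to zero, then their $6w$ basis vectors can be matched into equal pairs. There are at most $(6w)^{3w}$ matchings, and each consists of equal pairs with probability $L^{-3w}$. So the columns sum to zero with probability at most $(6/R)^{3w}$. By a union bound, $\Phi$ fails with probability at most
\[ \sum_{w\ge1}(2jL)^w(6/R)^{3w}=\sum_{w\ge1}(432j/R)^w<1, \]
because $432j/R<1/2$ for $R\ge2^{16}$.
\end{proof}

\begin{lemma}\label{lem:mixer}
Each of $\Omega_0$ and $\Omega_1$ has an $(R,R^{50})$-mixer, which can be tabulated in time $2^{O(k^2)}$.
\end{lemma}
\begin{proof}
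Let $\Omega$ be either set. We first define one matrix $M_c$ for each $c\in\Omega$, and then symmetrize.

\emph{The matrices.} Arrange the $K=RL$ blocks into layers $0,\dots,R-1$ of $L$ blocks each. Do this by any fixed rule that places a zero block of $c$ in layer $0$ whenever $c$ has one. Put the last coordinate $\beta$ in layer $0$ as well.

For $e\in\F^k$, let $e^{i,\ell}\in\F^j$ be the $\ell$th block of layer $i$. Let $e^i\in\F^{jL+1}$ be all of layer $i$, padded with a zero if $i\ge1$. Define the linear map $M_c$ by
\[ (M_ce)^0=e^0,\qquad (M_ce)^{i,\ell}=e^{i,\ell}+(\Phi e^{i-1})_\ell\;c^{i,\ell}\quad(1\le i<R,\ \ell\in[L]). \]
It is triangular with unit diagonal, and hence invertible.

\emph{Few errors stay in $\Omega$.} Let $|e|<R$. If $e^0=0$, then $c+M_ce$ agrees with $c$ on layer $0$. That layer contains a zero block, or else $\Omega=\Omega_1$ and $\beta=0$. In both cases $c+M_ce\in\Omega$.

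Suppose instead that $e^0\ne0$. There are $R$ layers and fewer than $R$ errors, so there is a least $i\ge1$ with $e^i=0$. Then $0<|e^{i-1}|<R$, and Lemma~\ref{lem:ldpc} gives an $\ell$ with $(\Phi e^{i-1})_\ell=1$. Block $(i,\ell)$ of $c+M_ce$ equals $c^{i,\ell}+c^{i,\ell}=0$, so $c+M_ce\in\Omega_0\subseteq\Omega$.

\emph{Few errors change few blocks.} Let $\zeta(c)$ be the number of zero blocks of $c$. At most $|e|$ blocks contain an error, and at most $6|e|$ of the bits $(\Phi e^{i-1})_\ell$ are nonzero. Therefore
\begin{equation}\label{eq:few}
|\zeta(c+M_ce)-\zeta(c)|\le7|e|.
\end{equation}

\emph{Symmetrization.} Let $\Gamma$ be the group of linear maps of $\F^k$ that permute the blocks, apply an arbitrary invertible map to each block, and fix $\beta$. It preserves $\zeta$ and $\Omega$. Its orbits are the sets on which $(\zeta,\beta)$ is constant, and an orbit with $\zeta=i$ has size $N_i=\binom Ki(2^j-1)^{K-i}$. Since $K\le2^j-1$ and $K2^j=R^7$,
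\begin{equation}\label{eq:ratio}
1\le\frac{N_i}{N_{i+1}}=\frac{(i+1)(2^j-1)}{K-i}\le R^7\qquad(0\le i<K).
\end{equation}
Given $c$, the mixer draws $g\in\Gamma$ uniformly and outputs $M=g^{-1}M_{gc}$. Then
\[ c+Me=g^{-1}(gc+M_{gc}e). \]
Hence (i) holds, and \eqref{eq:few} holds with $M$ in place of $M_c$.

Condition (ii) is trivial for $e=0$, so let $1\le w=|e|<R$. Let $c$ be uniform on $\Omega$. Then $gc$ is independent of $g$, so the law of $c+Me$ is constant on each orbit. Fix $c'\in\Omega$ with $\zeta(c')=i$. By \eqref{eq:few}, the point $c+Me$ can lie in the orbit of $c'$ only if $|\zeta(c)-i|\le7w$. Such points $c$ lie in at most $2(14w+1)$ orbits, each of size at most $R^{49w}N_i$ by \eqref{eq:ratio}. It follows that
\[
\sum_{c\in\Omega}Q_e(c,c')=|\Omega|\,\pr[c+Me=c']
\le\frac{|\{c\in\Omega:|\zeta(c)-i|\le7w\}|}{N_i}
\le2(14w+1)R^{49w}\le R^{50w}.
\]

For the running time, $\Phi$ has at most $k^2$ entries and can be found by exhaustive search, and $|\Gamma|\le2^{k^2}$.
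\end{proof}

\subsection{The lower bound}
\begin{theorem}\label{thm:weak}
Let $R\ge2^{16}$ be a power of two, and let $\eta\le2^{-t}R^{-55}$. A $t$-shot learner under $D^*_{d,R}$ that achieves loss $1-2/R$ with $m\le\eta^{-R/2}/10$ examples in time $T$ yields an algorithm for $\LPN(d,\eta)$ running in time $\poly(T,2^{R^8})$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:deconv} to $\nu_0$ and to $\nu_1$, with $\lambda=2^t$ and the mixers of Lemma~\ref{lem:mixer}. Its hypothesis holds because $6k\lambda C\le6\cdot2^tR^{54}\le1/\eta$. Each distribution $\mu$ is the solution of a rational linear system in at most $2^k$ unknowns, and can be computed in time $2^{O(k^2)}\poly(d,t)$.

Lemma~\ref{lem:mix} now produces both kinds of batch, up to total variation distance
\[ \pr[|e|\ge R]\le(k\eta)^R\le\eta^{R/2}, \]
where we used $k\le R^4\le\eta^{-1/2}$. Since $p-(1-2/R)\ge1/R$, Proposition~\ref{prop:reduction} completes the proof.
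\end{proof}

\begin{corollary}\label{cor:weak}
\leavevmode
\begin{enumerate}
\item[(a)] Assume $\alpha$-LPN for some $\alpha\in(0,1)$. For all constants $q$ and $\epsilon<1$, there is a constant $R$ such that no learner under $D^*_{d,R}$ achieves loss $\epsilon$ in time $O(n^q)$, even with $o(\log n)$ shots.
\item[(b)] Assume $(\alpha,\delta)$-LPN. Fix a rational $\alpha'$ with $0<\alpha'<\min(\alpha/56,\delta/8)$, and let $R$ be the largest power of two that is at most $d^{\alpha'}$. Then $R=2^{\Theta(\sqrt{\log n})}$, and no learner under $D^*_{d,R}$ achieves loss $1-2/R$ in time $2^R$, even with $\log_2R$ shots.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $\eta=d^{-\alpha}$, and recall that $n=d+R^3(d+1)^{4\log_2R}$.

For (a), choose a power of two $R\ge2^{16}$ with $1-2/R\ge\epsilon$ and $\alpha R/2>4q\log_2R$. For large $d$, we have $m=O(d^{4q\log_2R})\le\eta^{-R/2}/10$. We also have $\eta\le2^{-t}R^{-55}$, since $2^t=d^{o(1)}$. Theorem~\ref{thm:weak} would give a polynomial-time algorithm for $\LPN(d,\eta)$.

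For (b), we have $\log R=\Theta(\log d)$ and $\log n=\Theta(\log^2d)$, which gives the estimate of $R$. For large $d$, we have $\eta\le R^{-56}\le2^{-t}R^{-55}$ and $m\le2^R\le\eta^{-R/2}/10$. Theorem~\ref{thm:weak} would solve $\LPN(d,\eta)$ in time $2^{O(R^8)}\le2^{d^\delta}$.
\end{proof}

Part (b) gives Theorem~\ref{thm:intro3} for a sufficiently small $c_0$.

\section{Matching learners}\label{sec:upper}
It remains to prove the upper bounds in Theorem~\ref{thm:intro2}. The first lemma is the linearization method of Arora and Ge \cite{ag}, in the form we need. It uses the standard fact that a nonzero function of degree at most $\kappa$ on $\F^N$ is nonzero on at least $2^{N-\kappa}$ points.

\begin{lemma}\label{lem:linearize}
Fix $\kappa\ge1$, and let $W\subseteq\F^N$ be an unknown nonempty affine subspace. Suppose that independent trials each return either nothing or a point outside $W$, and that every point outside $W$ has probability at least $2^{-N-1}$. With $O(N^\kappa)$ trials and polynomial time, one can, with probability at least $0.9$, decide whether $\codim W\le\kappa$ and find $W$ if so.
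\end{lemma}
\begin{proof}
Let $F$ have degree at most $\kappa$ and be nonzero at some point outside $W$. Multiply $F$ by an affine function that is $0$ on $W$ and $1$ at that point. The product is nonzero on at least $2^{N-\kappa-1}$ points, all outside $W$. So each trial returns a point with $F\ne0$ with probability at least $2^{-\kappa-2}$.

There are at most $2^{(N+1)^\kappa}$ choices of $F$. Hence, after $O(N^\kappa)$ trials, with probability at least $0.95$ the functions of degree at most $\kappa$ that vanish on all returned points are exactly those supported in $W$.

A nonzero function supported in $W$ has degree at least $\codim W$, with equality precisely for $1_W$. Use Gaussian elimination to look for a nonzero function of least degree, up to $\kappa$, that vanishes on the returned points. If there is none, then $\codim W>\kappa$. Otherwise we have found $1_W$. Evaluating it at $O(2^\kappa N)$ random points gives an affine spanning set of $W$ with probability at least $0.95$.
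\end{proof}

\begin{proposition}\label{prop:few}
Fix $\epsilon\in(0,1/2)$, and let $r=\lceil\log_2(1/\epsilon)\rceil-1$. Under uniform parity measurements, stabilizer states can be learned to loss $\epsilon$ in polynomial time from $O(n^{r+1})$ single-shot examples, or from $O(n^r)$ examples with at least two shots.
\end{proposition}
\begin{proof}
Write $f_\rho$ as in \eqref{eq:form}. If $\codim V>r$, then the hypothesis $\ket+^{\otimes n}$ has loss at most $2^{-r-1}\le\epsilon$. It therefore suffices to decide whether $\codim V\le r$, and to recover $f_\rho$ in that case.

With one shot, the pair $(x,y_1)$ avoids
\[ W=\{(x,y):x\in V,\ y=u\cdot x+1\}, \]
and takes each other value with probability at least $2^{-n-1}$. This affine subspace has codimension $\codim V+1$ and determines $f_\rho$. Apply Lemma~\ref{lem:linearize} with $\kappa=r+1$.

With two or more shots, let a trial return $x$ if $y_1\ne y_2$. It never returns a point of $V$, and it returns each other point with probability $2^{-n-1}$. Apply Lemma~\ref{lem:linearize} with $W=V$ and $\kappa=r$. If it finds $V$, draw $O(2^rn)$ further examples. With probability at least $0.9$, those lying in $V$ span it, and their labels determine $f_\rho$.
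\end{proof}

With enough shots one can simply run Rocchetto's algorithm \cite{rocchetto}. We include the short analysis to record the number of shots needed.

\begin{proposition}\label{prop:many}
Under any distribution $D$ on parity measurements, and for any $\epsilon\in(0,1)$, stabilizer states can be learned to loss $\epsilon$ in time $\poly(n,t,1/\epsilon)$ from $m=\lceil10n/\epsilon\rceil$ examples with $t\ge\log_2(n/\epsilon)+9$ shots.
\end{proposition}
\begin{proof}
Except with probability $m2^{1-t}\le1/16$, the unanimous examples are exactly those with $x\in V$. Let $V'$ be their span. Their labels determine the hypothesis $(-1)^{u\cdot x}1_{V'}(x)$, whose loss is $D(V\setminus V')$.

As long as this loss exceeds $\epsilon$, each new example raises $\dim V'$ with probability greater than $\epsilon$. The expected number of examples needed to reach loss $\epsilon$ is thus at most $n/\epsilon$. By Markov's inequality, $m$ examples suffice with probability at least $0.9$.
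\end{proof}

\section{Discussion and open problems}

\paragraph{Shots versus examples.} Statistically, a constant-accuracy learner needs only $O(n)$ single-shot examples \cite{aaronson}. Theorem~\ref{thm:intro2} shows that, under low-noise LPN, repeating a measurement has a computational value that drawing new measurements cannot cheaply replace. It locates the transition at $(1+o(1))\log_2n$ shots. How does the sample exponent behave inside this window?

\paragraph{The running time at constant loss.} The bound in Theorem~\ref{thm:intro3} exceeds every quasi-polynomial but is smaller than $2^{n^{\Omega(1)}}$. The gap comes from spending $(d+1)^j$ qubits on each block. Is there a fixed distribution under which noiseless single-shot learning requires time $2^{n^{\Omega(1)}}$? Can hardness at constant loss be based on LPN at a constant noise rate?

\paragraph{Product states.} Our hard states contain GHZ states on many qubits. Random outcomes also occur for the product states $\{\ket0,\ket1,\ket+\}^{\otimes n}$. We do not know whether these are hard to learn from single outcomes under some fixed distribution of parity measurements.

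\begin{thebibliography}{99}\small
\bibitem{aaronson} S. Aaronson. The learnability of quantum states. \emph{Proc. R. Soc. A}, 463:3089--3114, 2007.
\bibitem{alekhnovich} M. Alekhnovich. More on average case vs approximation complexity. In \emph{FOCS}, 2003.
\bibitem{acps} B. Applebaum, D. Cash, C. Peikert, and A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. In \emph{CRYPTO}, 2009.
\bibitem{ag} S. Arora and R. Ge. New algorithms for learning in presence of errors. In \emph{ICALP}, 2011.
\bibitem{blmz} J. Bartusek, T. Lepoint, F. Ma, and M. Zhandry. New techniques for obfuscating conjunctions. In \emph{EUROCRYPT}, 2019.
\bibitem{bl} M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. In \emph{FOCS}, 1985.
\bibitem{begms} L. Bittel, J. Eisert, W. Gong, A. A. Mele, and L. Schatzki. Adaptivity is all you need: Optimal stabilizer learning using just single-copy measurements. arXiv:2610.02031, 2026.
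\bibitem{bkw} A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. \emph{J. ACM}, 50(4):506--519, 2003.
\bibitem{blsv} Z. Brakerski, A. Lombardi, G. Segev, and V. Vaikuntanathan. Anonymous IBE, leakage resilience and circular security from new assumptions. In \emph{EUROCRYPT}, 2018.
\bibitem{cghq} S. Chen, W. Gong, J. Haferkamp, and Y. Quek. Information-computation gaps in quantum learning via low-degree likelihood. arXiv:2505.22743, 2025.
\bibitem{dv} A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In \emph{COLT}, 2021.
\bibitem{gallager} R. Gallager. Low-density parity-check codes. \emph{IRE Trans. Inf. Theory}, 8(1):21--28, 1962.
\bibitem{ghgr} B. Y. Gan, P.-W. Huang, E. Gil-Fuster, and P. Rebentrost. Concept learning of parameterized quantum models from limited measurements. arXiv:2408.05116, 2024.
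\bibitem{goldreichlevin} O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. In \emph{STOC}, 1989.
\bibitem{gl} A. Gollakota and D. Liang. On the hardness of PAC-learning stabilizer states with noise. \emph{Quantum}, 6:640, 2022.
\bibitem{gmr} N. Golowich, A. Moitra, and D. Rohatgi. On learning parities with dependent noise. arXiv:2404.11325, 2024.
\bibitem{gikl} S. Grewal, V. Iyer, W. Kretschmer, and D. Liang. Efficient learning of quantum states prepared with few non-Clifford gates II: Single-copy measurements. arXiv:2308.07175, 2023.
\bibitem{km} E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. \emph{SIAM J. Comput.}, 22(6):1331--1348, 1993.
\bibitem{lmz} X. Li, S. Mao, and Z. Zhou. Hardness and algorithms for batch LPN under dependent noise. Cryptology ePrint Archive, Paper 2025/2164, 2025.
\bibitem{montanaro} A. Montanaro. Learning stabilizer states by Bell sampling. arXiv:1707.04012, 2017.
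\bibitem{pqs} A. Poremba, Y. Quek, and P. Shor. The Learning Stabilizers with Noise problem. arXiv:2410.18953, 2024.
\bibitem{rocchetto} A. Rocchetto. Stabiliser states are efficiently PAC-learnable. \emph{Quantum Inf. Comput.}, 18(7--8):541--552, 2018.
\end{thebibliography}

\end{document}
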